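# Lower bounds for the additive approximation of the multiple knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the multiple knapsack problem (MKP), a most profitable subset of $n$ items has to be packed into $m$ bins of given capacities. Jansen's efficient approximation scheme packs the items of small profit fractionally and gives up one split item in each of the largest bins. We ask how far this loss can be reduced. All our instances have unit profits and bins of different capacities.

First, the configuration LP can exceed the optimum by $(2/3-\delta)m$ items, for every $\delta>0$, on instances with $n=2^{O(m)}$. Its worst additive gap is therefore $\Theta(m)$ in terms of the bins and $\Omega(\log n)$ in terms of the items. Second, if item multiplicities are written in binary, it is NP-hard to come within $m^{1-\delta}$ items of the optimum, whereas $m$ is easy. Third, for explicitly listed items, no polynomial-time algorithm comes within $o(\log n/\log\log n)$ items of the optimum unless NP has subexponential algorithms. The earlier bounds, which come from bin packing, were $\Omega(\sqrt{\log n/\log\log n})$ for the gap and, assuming only P $\ne$ NP, $\Omega(\log^* n)$ for algorithms.

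## 1 Introduction

An instance $(A,B)$ of MKP consists of a set $A$ of $n$ items and a set $B$ of $m$ bins. Item $a$ has a size $size(a)$ and a profit $profit(a)$, and bin $b$ has a capacity $c(b)$. We write $OPT$ for the largest profit of a set of items that can be packed, and $p_{max}$ for the largest profit of one item. An algorithm has *error* $E$ if it always returns a packing of profit at least $OPT-E\cdot p_{max}$. For unit profits, the error counts lost items.

The error determines how much an approximation scheme has to enumerate. For $\gamma$ bins, Jansen [9, Section 3] solves one fractional knapsack problem and cuts its solution at the bin borders. This step has error $\gamma$, so all items with profit above roughly $(\epsilon/\gamma)OPT$ are guessed beforehand. For groups of many equal bins he rounds a configuration LP instead [9, Section 2]. One might hope that a better rounding of this LP, or some other efficient method, has a much smaller error than $\gamma$.

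**Results.** Chekuri and Khanna [2] found a PTAS for MKP, and Jansen [9] found the first EPTAS. He later reduced the running time to $2^{O(\log^4(1/\epsilon)/\epsilon)}+poly(n)$ [10]. Two bins already rule out an FPTAS unless P = NP [1, 2], and the exponential time hypothesis (ETH) rules out time $2^{o(1/\epsilon)}poly(n)$ [11].

To our knowledge, the best earlier lower bounds on the error come from bin packing. They transfer to MKP because every lost item can be given a bin of its own. OpenAI [12] showed that the configuration LP has an unbounded additive gap and that every constant error is NP-hard. Doron-Arad [3] strengthened both bounds to $\Omega(\log^* n)$. Ripatti [13] raised the gap to $\Omega(\sqrt{\log n/\log\log n})$. These instances have $m=\Theta(n)$ identical bins, so they give the same bounds in terms of $m$.

We show that different capacities allow much larger bounds. Let $LP$ be the value of the configuration LP of [9].

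**Theorem 1.1** *For every $\delta>0$ there are instances with unit profits, and with item sizes within a factor $1+\delta$ of each other, of the following kinds.*

*(a) For every multiple $m$ of $3$: an instance with $m$ bins, at most $C^m$ items, and $LP-OPT\ge(2/3-\delta)m$. Here $C$ depends only on $\delta$.*

*(b) For all $t\ge1$ and $\mu\ge2$: an instance with $t$ capacities, $\mu$ bins of each capacity, and $LP-OPT\ge(1-\delta)t$.*

We always have $LP-OPT\le m\,p_{max}$ (Lemma 2.1). So, as a function of $m$, no rounding of the configuration LP improves on the split-item bound by more than a factor $3/2$. Part (a) also gives a gap of $\Omega(\log n)$. Part (b) shows that almost one item per capacity can be lost however many equal bins there are.

The next two theorems concern arbitrary algorithms. In a *compact* instance the bins are listed one by one, while equal items are listed once with their multiplicity in binary. Error $m$ can still be achieved in polynomial time.

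**Theorem 1.2** *Let $0<\delta<1$. Unless P = NP, no polynomial-time algorithm has error $m^{1-\delta}$ on compact instances with unit profits.*

Our main result is for the usual encoding, in which every item is listed. Let SUBEXP $=\bigcap_{\delta>0}\mathrm{DTIME}(2^{N^\delta})$.

**Theorem 1.3** *Consider instances with unit profits in which the sizes and capacities are integers polynomial in $n$, and the sizes are within a factor $2$ of each other.*

*(a) Unless NP $\subseteq$ SUBEXP, no polynomial-time algorithm has error $o(\log n/\log\log n)$.*

*(b) Under ETH, there is a constant $c>0$ such that no polynomial-time algorithm has error $c\log n/\log\log n$. Moreover, none has error $m^{1/4-\delta}$ for any fixed $0<\delta<1/4$.*

For one bin, the greedy algorithm is $(1-\epsilon)$-approximate as soon as $p_{max}\le\epsilon\, OPT$. For MKP, the threshold between high and small profits must be lower by an almost logarithmic factor.

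**Corollary 1.4** *Let $\varphi(x)=o(\log x/\log\log x)$. Unless NP $\subseteq$ SUBEXP, no algorithm with running time polynomial in the input length and $1/\epsilon$ finds a $(1-\epsilon)$-approximate packing whenever $\varphi(1/\epsilon)\,p_{max}\le\epsilon\,OPT$.*

We do not prove matching upper bounds in terms of $n$. Our results also say nothing new about the number of extra bins in bin packing, where $O(\log OPT)$ suffice [7].

**Techniques.** Copies of a hard instance do not usually add up their losses, because the space left by one discarded item can repair all of them. We avoid this by using items of almost equal size and bins that hold very different numbers of items. A bin reaches its full cardinality only if it collects many slightly smaller items. We arrange copies of a small pattern in levels whose cardinalities grow geometrically. For any given level, the items of higher levels are too large to help, and those of lower levels are too few. Hence every level loses an item.

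For Theorem 1.3 the pattern may use only polynomially bounded numbers. We let it make all-or-nothing choices between large teams of bins. Two further kinds of items then test whether these choices form an exact cover, and the test tolerates many faulty bins.

Several ingredients are known. The inequalities of Section 2.2 are those of weak majorization [6]. Writing a size as a main term plus an offset is standard [5], and the bins with a wrong main term are counted similarly in [3, 12]. Geometrically growing levels occur, in other forms, in the bin packing constructions of [4, 13].

**Organization of the paper.** Section 2 introduces patterns and levels and proves Theorem 1.1. Section 3 proves Theorem 1.2. Section 4 extends the construction and proves Theorem 1.3 and Corollary 1.4.

## 2 Instances with similar item sizes

### 2.1 The configuration LP

A configuration of bin $b$ is a subset $C\subseteq A$ with $size(C)\le c(b)$. With one variable $y_{b,C}\ge0$ for each such pair, the linear program is

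$$
\begin{aligned}
\max\ &\textstyle\sum_{b,C}profit(C)\,y_{b,C}\\
&\textstyle\sum_C y_{b,C}\le1&&\text{for } b\in B,\\
&\textstyle\sum_b\sum_{C\ni a}y_{b,C}\le1&&\text{for } a\in A.
\end{aligned}
$$

Adding up the variables of equal bins gives the program of [9, Section 2.1], which has the same value. The following upper bound is the argument of [9, Section 3] with no guessed items.

**Lemma 2.1** *A packing of profit at least $LP-m\,p_{max}$ can be found in polynomial time, also for compact instances.*

**Proof:** Every LP solution selects item fractions of total size at most $\sum_bc(b)$. So the greedy fractional solution for one knapsack of this capacity has profit at least $LP$. Lay it out on a line and cut the line into pieces of lengths $c(b)$. Remove the at most $m-1$ items that are cut, and the fractional item if there is one. Runs of equal items can be processed by integer division. □

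### 2.2 Patterns

For a multiset $X$ of positive integers and an integer $\lambda\ge0$, let
$$H_\lambda(X)=\sum_{w\in X}(w-\lambda)^+,$$
where $u^+=\max(u,0)$. Let $\#_w(X)$ be the multiplicity of $w$ in $X$. Unions of multisets add multiplicities.

A *pattern* consists of non-empty multisets $T,T_1,\dots,T_p$ of positive integers. We call $T$ the *supply* and the $T_b$ the *requests*. Any two elements of the same request must differ by at most one. Let $k_b=|T_b|$, and let $d_b$ be the sum of the elements of $T_b$. For an integer $\lambda\ge0$, the elements of $T_b$ are either all at least $\lambda$ or all at most $\lambda$. Therefore
$$H_\lambda(T_b)=(d_b-\lambda k_b)^+. \tag{1}$$
Let $\Lambda$ be the largest number in the pattern, and let $\sigma=H_0(T)+\sum_bd_b$. Then $\Lambda\le\sigma$.

A set $S\subseteq\{1,\dots,p\}$ is *admissible* if
$$\sum_{b\in S}H_\lambda(T_b)\le H_\lambda(T)\qquad\text{for all integers }\lambda\ge0.$$
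It is *exact* if the union of its requests is $T$. The *rank* of the pattern is the largest cardinality of an admissible set. The pattern is *$r$-balanced* if there is a number $W$ such that $\sum_{w\in T_b}w^2=W$ for every $b$ and $\sum_{w\in T}w^2=rW$.

**Lemma 2.2** *An $r$-balanced pattern has rank at most $r$, and every admissible set of cardinality $r$ is exact.*

**Proof:** We have $\sum_{w\in X}w^2=H_0(X)+2\sum_{\lambda\ge1}H_\lambda(X)$. Adding the inequalities of an admissible set $S$ with these coefficients gives $|S|W\le rW$. If $|S|=r$, all of them are equations. Since $\#_w(X)=H_{w-1}(X)-2H_w(X)+H_{w+1}(X)$, the set $S$ is then exact. □

### 2.3 How to stack a pattern?

Fix a pattern, a number $L$ of levels, and an integer $Q\ge8\sigma^2$. Put $q_j=Q^j$. Each item and each bin gets an integer *weight* and an integer *offset*. Its size or capacity is
$$D\cdot\text{weight}+\text{offset},$$
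where the integer $D$ exceeds the sum of the absolute values of all offsets in the instance. Hence the content of a bin never weighs more than the bin. If the two weights are equal, the content fits if and only if its total offset is at most the offset of the bin. In a packing, we call a bin *tight* if the two weights are equal.

All profits are $1$. Level $j\in\{1,\dots,L\}$ of the *stack* consists of:

- for each request $b$, a bin $(j,b)$ of weight $2q_jk_b$ and offset $q_j(j\Lambda k_b-d_b)$;
- for each $w$, exactly $q_j\#_w(T)$ *supply items* of weight $2$ and offset $j\Lambda-w$;
- $q_j\sum_bk_b$ *fillers* of weight $2$ and offset $j\Lambda$.

Supply items and fillers are called *regular*. Level $j$ has at most $q_j\sigma$ of them, and their offsets lie in $[(j-1)\Lambda,j\Lambda]$. In particular, $n\le Q^{L+1}$.

For a regular item $a$ of any level, its *discount* with respect to level $j$ is $disc_j(a)=j\Lambda-\text{offset}(a)$. Bin $(j,b)$ can hold any $q_jk_b-1$ regular items. It can hold $q_jk_b$ of them if and only if their discounts add up to at least $q_jd_b$.

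The next lemma shows that the other levels contribute little discount.

**Lemma 2.3** *For every level $j$ and every integer $\lambda\ge0$,*
$$\sum_{a\text{ regular}}(disc_j(a)-\lambda)^+\le q_j\left(H_\lambda(T)+\tfrac12\right).$$

**Proof:** Level $j$ contributes $q_jH_\lambda(T)$. Items of higher levels have no positive discount. An item of level $j-i$ with $i\ge1$ has discount at most $(i+1)\Lambda\le2^i\sigma$. So the lower levels contribute at most
$$q_j\sigma^2\sum_{i\ge1}(2/Q)^i\le 4\sigma^2q_j/Q\le q_j/2.\qquad\square$$

Let $K=\sum_{j,b}(q_jk_b-1)$.

**Lemma 2.4** *(a) The stack satisfies $OPT\le K+L\cdot\mathrm{rank}$.*

*(b) Let $f\in[0,1]^p$. Suppose that $T_b\subseteq T$ whenever $f_b>0$, and that $\sum_bf_b\#_w(T_b)\le\#_w(T)$ for all $w$. Then $LP\ge K+L\sum_bf_b$. If $f$ is integral, the same bound holds for $OPT$.*

**Proof:** (a) The number of packed items is at most $K$ plus the number of tight bins. So it suffices to show that the tight bins of each level $j$ form an admissible set $S$. Fix $\lambda$, and let $S'=\{b\in S:d_b>\lambda k_b\}$. In a tight bin $(j,b)$, the values $disc_j(a)-\lambda$ add up to at least $q_j(d_b-\lambda k_b)$. By (1) and Lemma 2.3,
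$$\sum_{b\in S}H_\lambda(T_b)=\sum_{b\in S'}(d_b-\lambda k_b)\le H_\lambda(T)+\tfrac12.$$
The term $\frac12$ can be dropped by integrality.

(b) Give bin $(j,b)$ a private set of $q_jk_b-1$ fillers with value $1-f_b$. Spread the remaining value $f_b$ evenly over all sets that consist, for each $w$, of $q_j\#_w(T_b)$ supply items of level $j$ with discount $w$. For $f_b>0$ such sets exist, because $T_b\subseteq T$. They have $q_jk_b$ items and total discount $q_jd_b$, so they are configurations.

By symmetry, a supply item with discount $w$ is used to the extent $\sum_bf_b\#_w(T_b)/\#_w(T)\le1$. Bin $(j,b)$ contributes $q_jk_b-1+f_b$ to the objective. If $f$ is integral, the supply suffices to give disjoint sets of this form to the bins with $f_b=1$. □

### 2.4 Choosing the pattern

**Proof of Theorem 1.1:** Fix an integer $s\ge\max(2,2/\delta)$ and use $Q=8\sigma^2$. Choose $D$ so large that all item sizes are within a factor $1+\delta$.

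(a) Take the following pattern with three requests.

| | $T$ | $T_1$ | $T_2$ | $T_3$ |
|---|---|---|---|---|
| copies of $2$ | $s$ | $s$ | $1$ | $1$ |
| copies of $1$ | $s^2$ | $0$ | $s^2$ | $2s$ |

The pairs $\{1,2\}$ and $\{1,3\}$ violate admissibility at $\lambda=1$, since $s+1>s$. The pair $\{2,3\}$ violates it at $\lambda=0$, since $s^2+2s+4>s^2+2s$. So the rank is $1$. On the other hand, $f_1=f_2=f_3=s/(s+2)$ satisfies the conditions of Lemma 2.4(b). With $L=m/3$ levels we obtain
$$LP-OPT\ge L\left(\frac{3s}{s+2}-1\right)=\left(\frac23-\frac2{s+2}\right)m.$$
There are at most $Q^{L+1}\le Q^m$ items, and $Q$ depends only on $\delta$.

(b) Let $T$ consist of $2s-1$ ones, and take $\mu$ requests of $s$ ones each. The rank is $1$, and $f_b=(2s-1)/(s\mu)$ satisfies the conditions of Lemma 2.4(b). With $L=t$ levels there are $t$ capacities, and the gap is at least $(1-1/s)t$. □

## 3 Instances with binary multiplicities

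A stack has a short compact description even if its multiplicities are exponential. We can therefore use a pattern with large numbers and polynomially many levels.

**Proof of Theorem 1.2:** Given positive integers $a_1,\dots,a_{2r}$ with sum $2s$, it is NP-complete to decide whether some $r$ of them have sum $s$ [5, problem SP12]. Put $W=8s$. Let $T_b$ consist of $a_b$ twos and $W-4a_b$ ones, and let $T$ consist of $s$ twos and $rW-4s$ ones.

This pattern is $r$-balanced. A set $S$ of $r$ requests is exact if and only if $\sum_{b\in S}a_b=s$. By Lemmas 2.2 and 2.4, the stack has $OPT\ge K+Lr$ for a yes-instance and $OPT\le K+Lr-L$ for a no-instance.

Choose $L=(2r)^{\lceil1/\delta\rceil}$ and $Q=8\sigma^2$. Then $m=2rL$ and $m^\delta>2r$, so $m^{1-\delta}<L$. An algorithm with error $m^{1-\delta}$ therefore separates the two cases. The stack has at most $3L$ item types, and its numbers have $O(L\log\sigma)$ bits. Its compact description can thus be written in polynomial time. □

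## 4 Explicit instances

If all items are listed, the numbers in the pattern must be small, so we start from a different problem. In Exact Cover we are given non-empty sets $X_1,\dots,X_s$. We ask whether some of them partition the union of all of them. Let $N=\sum_x|X_x|\ge2$, and assume that the elements are integers between $1$ and $N$.

Exact Cover is NP-complete, and under ETH it cannot be solved in time $2^{o(N)}$. Indeed, ETH excludes time subexponential in the number of clauses for 3-SAT [8], and the following textbook reduction has linear size. The elements are the variables, the clauses and the literal occurrences. For each variable and truth value, one set contains the variable and the occurrences made false. Each occurrence $o$ in a clause $C$ gives the sets $\{C,o\}$ and $\{o\}$.

Fix an integer $g\ge1$. We construct an instance in which all items fit if there is an exact cover, and more than $g$ items are lost otherwise.

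### 4.1 Lists of labels

For each $x$ we define two multisets of *labels*:

- $Y_x^1$ contains $3i-1$ and $3i+1$ for each $i\in X_x$;
- $Y_x^0$ contains two copies of $3i$ for each $i\in X_x$.

For $\xi\in\{0,1\}^s$, let $Y(\xi)$ be the union of the multisets $Y_x^{\xi_x}$. Let $\deg(i)$ be the number of sets that contain $i$. The *target* $Y$ contains, for each element $i$, the labels $3i-1$ and $3i+1$ once each and the label $3i$ exactly $2(\deg(i)-1)$ times. All labels are at most $V=3N+1$.

The multisets $Y_x^0$ and $Y_x^1$ have the same cardinality and the same sum. Likewise, $Y$ and every $Y(\xi)$ have cardinality $2N$ and the same sum. Moreover, $Y(\xi)=Y$ if and only if the sets $X_x$ with $\xi_x=1$ form an exact cover.

**Lemma 4.1** *Suppose that for every $v\ge1$, the multiset $Y(\xi)$ has at least as many labels $\ge v$ as $Y$. Then $Y(\xi)=Y$.*

**Proof:** Adding these counts over all $v\ge1$ gives the sum of the labels, which is the same on both sides. Hence all counts agree. □

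### 4.2 Building the pattern

We use the parameters
$$M=27g(s+1)+1,\qquad M_x=2M|X_x|,\qquad r=\sum_xM_x=2MN,\qquad R=2r+1,$$
$$\Lambda=2s,\qquad\theta=R\Lambda^2(V+1),\qquad W=\Lambda^2\theta(V+2).$$

For each $x$ there is a *group* of $2M_x$ requests, divided into *teams* $0$ and $1$ of $M_x$ requests each. Thus $p=2r$. Every request $b$ has a label $v_b$ and a tag $\tau_b$. The labels in team $\beta$ run $M$ times through $Y_x^\beta$. In team $1$ all tags are $1$. In team $0$ one *special* request has tag $M_x$, and the others have tag $0$.

Within group $x$ write $z=2x-1$ and $\pi=z(z+1)\le\Lambda^2$. Let $\theta_x$ be the least multiple of $R$ with $\theta_x\pi\ge\theta$, and put
$$u_b=\theta_xv_b+\tau_b.$$
Since $\theta_x\pi<\theta+R\pi$ and $\tau_b<R$, the choice of $\theta$ gives
$$\theta v_b\le u_b\pi<\theta(v_b+1).\tag{2}$$

As $z$ and $z+1$ are coprime, there is an integer $\rho_x\in[0,z^2)$ with $\rho_x(z+1)^2\equiv W\pmod{z^2}$. The request $T_b$ consists of
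$$\nu_b=\rho_x+u_bz^2\ \text{ copies of } z+1\qquad\text{and}\qquad\frac{W-\nu_b(z+1)^2}{z^2}\ \text{ copies of } z.$$
The second number is an integer. It is non-negative, because (2) gives
$$\nu_b(z+1)^2<(u_b+1)\pi^2\le\pi\theta(V+2)\le W.$$
The squares of the elements of $T_b$ add up to $W$.

The two teams of a group have the same cardinality, the same label sum and the same tag sum. Hence they have the same value of $\sum u_b$, and their requests have the same union. Let the supply $T$ be the union of the requests of one team from each group. The choice of the teams does not matter. The pattern is $r$-balanced and its largest number is $\Lambda$. It satisfies $\sum_bk_b=2|T|$ and $\sigma\le3rW$.

**Lemma 4.2** *A set of requests is exact if and only if it consists of one complete team from each group.*

**Proof:** Such a set is exact by the definition of $T$. Conversely, let $S$ be exact, and let $S_x$ be its part in group $x$. Different groups use different numbers, so the requests in $S_x$ have the same union as a team. Comparing sums of squares gives $|S_x|=M_x$. Comparing the copies of $z+1$ then shows that $S_x$ has the same value of $\sum u_b$ as a team.

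It follows that $\sum_{b\in S_x}\tau_b\equiv M_x\pmod R$. This tag sum lies between $0$ and $2M_x<R$, so it equals $M_x$. If $S_x$ contains the special request, it contains nothing from team $1$, and so it is team $0$. Otherwise it contains all of team $1$, and so it is team $1$. □

Define $\alpha_x=(W-\rho_x(z+1))/z$, again with $z=2x-1$.

**Lemma 4.3** *Each $\alpha_x$ is an integer in $[1,W]$. For a request $b$ of group $x$,*
$$\alpha_x-\theta(v_b+1)<d_b\le\alpha_x-\theta v_b,\qquad\text{and}\qquad\alpha_{x'}<d_b\ \text{ for all }x'>x.$$

**Proof:** Adding the elements of $T_b$ gives
$$d_b=\frac{W-\nu_b(z+1)}{z}=\alpha_x-u_b\pi.$$
So $\alpha_x$ is a positive integer, and the two bounds on $d_b$ follow from (2). Furthermore, $W/z-\Lambda^2\le\alpha_x\le W/z$. For $x<s$ we have $z+2\le\Lambda$, and therefore
$$\alpha_x-\alpha_{x+1}\ge\frac{2W}{z(z+2)}-\Lambda^2\ge2\theta(V+2)-\Lambda^2\ge\theta(V+1).$$
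Together with the lower bound on $d_b$, this gives the last claim. □

### 4.3 The modified stack

The whole reduction is as follows.

1. Build the pattern of Section 4.2. Set $L=3g+1$ and $Q=8\sigma^2+4rW+8rL^2\Lambda$.
2. Create the bins and supply items of the stack as in Section 2.3. In level $j$, create only $q_j|T|-3r$ fillers.
3. In each level $j$ and for each $x$, add $M_x$ *keys* of index $x$. They have weight $3$ and offset $-q_j\alpha_x$.
4. In each level $j$ and for each occurrence of a label $v$ in $Y$, add $M$ *label items* of value $v$. They have weight $3$ and offset $q_j\theta v$.
5. Let $D$ be one more than the sum of the absolute values of all offsets. Give every item profit $1$.

The number of fillers is non-negative, because $|T|\ge r$. Lemma 2.3 remains valid, since we have only removed regular items. Keys and label items are called *heavy*. Each level has $2r$ bins, $r$ keys and $r$ label items. The bins of level $j$ have total weight $4q_j|T|$, and so do its items.

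**Lemma 4.4** *If there is an exact cover, all items can be packed.*

**Proof:** Choose $\xi$ with $Y(\xi)=Y$, and consider a level $j$. The teams $1-\xi_x$ form an exact set. Their bins take all supply items of the level, as in Lemma 2.4(b).

Every bin $(j,b)$ in team $\xi_x$ of group $x$ receives a key of index $x$, a label item of value $v_b$, and $q_jk_b-3$ fillers, all from level $j$. Since $Y(\xi)=Y$, this uses exactly the remaining items of the level. The content has weight $2q_jk_b$. By Lemma 4.3, its offset is
$$(q_jk_b-3)j\Lambda-q_j(\alpha_x-\theta v_b)\le q_j(j\Lambda k_b-d_b).$$
So it fits. □

### 4.4 How to decode a packing?

Now fix any packing that misses at most $g$ items. The missing items weigh at most $3g$, so at most $3g$ bins are not tight. We will find a level from which an exact cover can be read off.

For a tight bin $(j,b)$, add up the offsets of its heavy items of level at least $j$ and divide by $q_j$. The result is an integer, which we denote by $e_{j,b}$.

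**Lemma 4.5** *For every set $S$ of tight bins of level $j$ and every integer $\lambda\ge0$,*
$$\sum_{b\in S}(d_b+e_{j,b}-\lambda k_b)\le H_\lambda(T).$$

**Proof:** Suppose that the tight bin $(j,b)$ contains $h$ heavy items with total offset $o$. It then contains $q_jk_b-3h/2$ regular items, whose offsets add up to at most $q_j(j\Lambda k_b-d_b)-o$. Summing over these regular items gives
$$\sum_a(disc_j(a)-\lambda)\ \ge\ q_j(d_b-\lambda k_b)+o-\tfrac32h(j\Lambda-\lambda)\ \ge\ q_j(d_b-\lambda k_b)+o-2hL\Lambda.$$

Add this over $S$, apply Lemma 2.3, and divide by $q_j\ge Q$. The instance has $2rL$ heavy items. Among those of levels below $j$, only the keys have negative offsets, and these offsets add up to at least $-2rWq_j/Q$. Hence
$$\sum_{b\in S}(d_b+e_{j,b}-\lambda k_b)\le H_\lambda(T)+\frac12+\frac{2rW+4rL^2\Lambda}{Q}<H_\lambda(T)+1.$$
The left side is an integer, so the claim follows. □

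A tight bin of level $j$ is *keyed* if it contains a key of level at least $j$, and *plain* otherwise. A plain bin has $e_{j,b}\ge0$.

**Lemma 4.6** *Every level has at most $r$ plain bins. There are a level $J$ and a vector $\xi\in\{0,1\}^s$ such that the plain bins of level $J$ are precisely those of the teams $1-\xi_x$.*

**Proof:** For each $\lambda$, apply Lemma 4.5 to the plain bins of a level with $d_b>\lambda k_b$. By (1), the plain bins of the level form an admissible set. By Lemma 2.2 there are at most $r$ of them.

There are $rL$ keys, and so at most $rL$ keyed bins. If every level had fewer than $r$ plain bins, counting all bins would give $2rL\le(r-1)L+rL+3g$. This contradicts $L=3g+1$. Hence some level has $r$ plain bins, and Lemmas 2.2 and 4.2 apply to it. □

Call a bin *proper* if it is a keyed bin of level $J$ and its heavy items are exactly one key and one label item, both of level $J$. Proper bins are not plain, so they are among the $r$ bins of the teams $\xi_x$.

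**Lemma 4.7** *There are at least $r-27g$ proper bins.*

**Proof:** By Lemma 4.6, any $k$ levels together have at least $rk-3g$ keyed bins. In particular, there are at least $rL-3g$ keyed bins in all. As there are only $rL$ keys, at most $3g$ keyed bins contain two or more keys.

A tight bin contains an even number of heavy items. So each of the at least $rL-6g$ keyed bins with one key contains an odd number of label items. There are $rL$ label items, so at most $3g$ of these bins contain three or more. Call a keyed bin *clean* if it contains exactly one key and exactly one label item. We have shown:
$$\text{any $k$ levels together have at least $rk-9g$ clean bins.}\tag{3}$$
In particular, all but at most $9g$ keys lie in clean bins.

Consider a clean bin $(j,b)$, and let $\kappa\ge j$ be the level of its key. Its label item has level at most $\kappa$. Otherwise we would have $e_{j,b}\ge Q-W>\sigma\ge H_0(T)$, which contradicts Lemma 4.5 for $S=\{b\}$ and $\lambda=0$.

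At least $r-9g$ clean bins contain a key of level $J$. Such a bin can fail to be proper in two ways.

*The bin has level below $J$.* By (3), applied to the levels $J,\dots,L$, all but at most $9g$ keys of these levels lie in bins of these levels. So this happens at most $9g$ times.

*Its label item has level below $J$.* At least $r(J-1)-9g$ clean bins contain a key of level below $J$. Each of them uses one of the $r(J-1)$ label items of level below $J$. So this also happens at most $9g$ times. □

**Lemma 4.8** *If some packing misses at most $g$ items, there is an exact cover.*

**Proof:** Let $(J,b)$ be a proper bin of group $x$, with a key of index $x'$ and a label item of value $v$. Apply Lemma 4.5 with $\lambda=0$ to this bin together with all plain bins of level $J$. The plain bins form an exact set, so their numbers $d_{b'}$ already add up to $H_0(T)$. It follows that $d_b+e_{J,b}\le0$, that is,
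$$d_b\le\alpha_{x'}-\theta v.$$
By Lemma 4.3 we have $x'\le x$. If $x'=x$, the same lemma gives $v\le v_b$.

Now fix $x$. By Lemma 4.7, the groups $1,\dots,x-1$ contain at least $M_1+\dots+M_{x-1}-27g$ proper bins. Each of them uses a key of level $J$ with index below $x$. So at most $27g$ proper bins of group $x$ have $x'<x$.

Consequently, all but at most $27g(s+1)=M-1$ of the $r$ label items of level $J$ lie in proper bins and satisfy $v\le v_b$. These bins are distinct and belong to the teams $\xi_x$, whose labels run $M$ times through $Y(\xi)$. For every threshold $v$ we obtain
$$M\cdot(\text{number of labels}\ge v\text{ in }Y)\ \le\ M\cdot(\text{number of labels}\ge v\text{ in }Y(\xi))+M-1.$$
Divide by $M$ and round down. Lemma 4.1 gives $Y(\xi)=Y$. □

### 4.5 Choice of the parameters

The numbers $r$, $W$, $\sigma$ and $Q$ are polynomial in $N$ and $g$. Level $j$ has $2q_j|T|-r$ items, so $Q^L\le n\le Q^{L+1}$. For $g\le N$ this gives
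$$g\le\log_2 n=O(g\log N),\qquad m=2rL=O(g^2N^2).\tag{4}$$
All sizes and capacities are polynomial in $n$, and all sizes lie in $[2D,4D]$. The instance can be written down in time polynomial in $n$.

By Lemmas 4.4 and 4.8, we have $OPT=n$ if there is an exact cover, and $OPT<n-g$ otherwise. A polynomial-time algorithm whose error on these instances is at most $g$ therefore decides Exact Cover in time $2^{O(g\log N)}$.

**Proof of Theorem 1.3:** Fix a rational $\eta\in(0,1)$ and let $g=\lceil N^\eta\rceil$. By (4) we have $\log_2\log_2n\ge\eta\log_2N$. Hence
$$\frac{\log n}{\log\log n}=O(g/\eta),\tag{5}$$
with an absolute constant.

(a) By (5), an error $o(\log n/\log\log n)$ is at most $g$ for large $N$. Exact Cover can then be solved in time $2^{O(N^\eta\log N)}$ for every $\eta>0$. Since it is NP-complete, NP $\subseteq$ SUBEXP.

(b) Take $\eta=1/2$. By (5), we have $c\log n/\log\log n\le g$ for a sufficiently small absolute constant $c>0$. For the second claim, take $\eta\in[1-\delta,1)$. By (4), we have $m^{1/4-\delta}=O(N^{1-4\delta})$, which is at most $g$ for large $N$. In both cases Exact Cover could be solved in time $2^{o(N)}$, contrary to ETH. □

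**Proof of Corollary 1.4:** Use the same instances with $g=\lceil N^\eta\rceil$, and set $\epsilon=g/n$. By (5), we have $\varphi(1/\epsilon)\le g$ for large $N$. If there is an exact cover, then $\epsilon\,OPT=g$. The condition of the corollary holds, and the algorithm packs at least $n-g$ items. If there is no exact cover, no such packing exists.

We run the algorithm up to its time bound, which is polynomial in $n$, and check its output. This decides Exact Cover in time $2^{O(N^\eta\log N)}$ for every $\eta>0$, so NP $\subseteq$ SUBEXP. □
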